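# Convex maximum likelihood estimation of Gaussian mixture models with unknown covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** When the number of components is left free, maximum likelihood (ML) estimation of a Gaussian mixture model (GMM) is a convex problem. This formulation ordinarily cannot recover covariance matrices, because every Gaussian density is a mixture of narrower ones. We show that a floor on the product of the conditional variances, in the linear regression characterization of the components, removes this obstruction for all GMMs whose components have equal volumes. Such a GMM is identifiable among all mixing measures that respect the floor, finite or not, and the inverse map is Lipschitz at the GMM. We deduce that convex ML estimation recovers the number of components, together with their weights, means, and full covariance matrices at the rate $n^{-1/2}$, up to logarithms. No separation condition, parameter bound, or knowledge of the common volume is required. When the volumes differ, the same estimator attains this rate for the density, and we prove that no real-valued, lower semicontinuous convex penalty identifies the components of every GMM.

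**Keywords** Gaussian mixture model · Nonparametric maximum likelihood · Identifiability · Covariance constraints · Minorization–maximization algorithm

**Mathematics Subject Classification** 62H30 · 62G20 · 62E10

## 1 Introduction

Much of model-based clustering rests on the Gaussian mixture model (GMM); see McLachlan and Peel (2000). Let $\Omega$ be the set of pairs $\theta=(\mu,\Sigma)$, where $\mu\in\mathbb R^d$ and $\Sigma$ is positive definite, and let $\phi_\theta$ be the corresponding Gaussian density. A probability measure $G$ on $\Omega$, called a mixing measure, defines the density

$$f_G(x)=\int\phi_\theta(x)\,dG(\theta).$$

A GMM with $g$ components is the case

$$G^0=\sum_{i=1}^g\pi_i\delta_{\theta_i},\tag{1}$$

where the $\pi_i$ are positive and the $\theta_i=(\mu_i,\Sigma_i)$ are distinct. We wish to estimate $G^0$ from an independent sample $X_1,\dots,X_n$ with density $f^0=f_{G^0}$.

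Maximum likelihood (ML) estimation is usually conducted with $g$ fixed. The log-likelihood is then neither concave nor bounded, and a root of the likelihood equations must be selected. Overstating $g$ is costly: the parameter rates of Ho and Nguyen (2016) are about $n^{-1/8}$ with one redundant component and $n^{-1/12}$ with two.

Alternatively, one may maximize over all mixing measures (Kiefer and Wolfowitz 1956; Lindsay 1983). The log-likelihood is concave in $G$, and $g$ need not be specified. For location mixtures with known covariance matrices, this approach has a detailed theory; see Saha and Guntuboyina (2020), Soloff et al. (2025), Han et al. (2026), and Wang and Li (2026). For unknown covariance matrices it is obstructed by the identity

$$\phi_{(\mu,\Sigma+V)}(x)=\int\phi_{(m,\Sigma)}(x)\,\phi_{(\mu,V)}(m)\,dm.\tag{2}$$

Thus, although (1) is identifiable among finite mixtures (Yakowitz and Spragins 1968), it is not identifiable among all mixtures (Teicher 1960). An eigenvalue floor $\Sigma\succeq\xi I$ does not help, since every admissible density is then a mixture of spherical components with covariance $\xi I$. Convex estimators based on sparse regularization have been analyzed for known covariance matrices by De Castro et al. (2021), and for unknown diagonal ones by Giard et al. (2025). Their recovery guarantees assume separated components.

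A different floor is suggested by Nguyen and McLachlan (2015). In order to avoid matrix operations, they use the linear regression characterization (LRC)

$$\phi_\theta(x)=\prod_{k=1}^d\frac1{\sqrt{2\pi\sigma_k^2}}\exp\Big[-\frac{(x_k-\beta_k^T\tilde x_k)^2}{2\sigma_k^2}\Big],\qquad \tilde x_k=(1,x_1,\dots,x_{k-1})^T,\tag{3}$$

and they prevent singularities by keeping each $\sigma_k^2$ above a small constant. This bounds $\det\Sigma=\prod_k\sigma_k^2$ from below. For $d\ge2$ it bounds no eigenvalue from below except the largest ones, and components may be arbitrarily thin.

In this article, we show that a floor of this kind makes covariance matrices recoverable by convex ML estimation. We call $\det\Sigma$ the *volume* of a component. Our recovery results cover every GMM whose components have a common, unknown volume, with arbitrary means, shapes, and orientations. This is the largest of the equal-volume families of Celeux and Govaert (1995), often labeled EVV. The fitted measure may have any number of components and unbounded support.

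Sect. 2 establishes identifiability and its limits. Sect. 3 defines the estimator, and Sect. 4 gives its rates of convergence. Conclusions follow in Sect. 5, and proofs are collected in the Appendix.

## 2 Volume floors

For $v>0$, let $\Theta_v=\{\theta\in\Omega:\det\Sigma\ge v\}$, and let $\mathcal G_v$ be the convex set of probability measures on $\Theta_v$. The cumulant generating function of $\phi_\theta$ is

$$q_\theta(u)=\mu^Tu+\tfrac12u^T\Sigma u.$$

The arithmetic–geometric mean inequality, applied to the eigenvalues of $\Sigma_1^{-1}\Sigma$, gives the following fact.

**Lemma 1** *If $\det\Sigma_1=v$, then $\operatorname{tr}[\Sigma_1^{-1}(\Sigma-\Sigma_1)]\ge0$ for every $\theta\in\Theta_v$.*

Hence a single linear change of variables makes all of the functions $q_\theta-q_{\theta_1}$, $\theta\in\Theta_v$, subharmonic. This is the property on which our main result rests.

Give $\Omega$ the Euclidean norm $|\cdot|$, using the Frobenius norm for $\Sigma$. Let $\|\varphi\|_{C^2}$ be the largest of the suprema over $\Omega$ of $|\varphi|$, $|\nabla\varphi|$, and the operator norm of $\nabla^2\varphi$. We compare mixing measures in the metric

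$$\zeta(G,G')=\sup_{\|\varphi\|_{C^2}\le1}\Big|\int\varphi\,d(G-G')\Big|.$$

By taking test functions supported near $\theta_i$, we see that $\zeta(G,G^0)$ controls the errors in the total weight, average mean, and average covariance matrix that $G$ assigns to the $i$th cluster. Moreover, for a constant $C$ depending on $G^0$,

$$\int\min\{1,\min_i|\theta-\theta_i|^2\}\,dG(\theta)\le C\zeta(G,G^0),\tag{4}$$

since the integrand has a majorant of finite $C^2$ norm that vanishes at each $\theta_i$.

**Theorem 1** *Let $G^0$ be of form (1), with $\det\Sigma_i=v$ for every $i$. There is a constant $C$, depending only on $G^0$, such that*

$$\zeta(G,G^0)\le C\,\|f_G-f^0\|_1\qquad\text{for every }G\in\mathcal G_v.$$

A component with volume greater than $v$ can be decomposed within $\mathcal G_v$ by (2). We therefore have an exact characterization.

**Corollary 1** *A finite measure $G^0\in\mathcal G_v$ of form (1) is the only member of $\mathcal G_v$ with density $f^0$ if and only if all of its components have volume $v$.*

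For $d\ge2$, the surface $\det\Sigma=v$ has higher dimension than the sample space, and general measures on it are not identifiable. Indeed, (2) represents a wide Gaussian density using components of many different shapes. Theorem 1 says that finitely supported measures on this surface are nevertheless stably identified.

### 2.1 Ordering of variables

The individual variances $\sigma_k^2$ depend on the ordering of the variables, but their product does not. Thus $\Theta_v$ is invariant under permutations, and under all volume-preserving affine maps. The separate floors $\sigma_k^2\ge\xi_k$ define a subset of $\Theta_v$ with $v=\prod_k\xi_k$. Theorem 1 therefore also applies to these floors, whenever the true conditional variances attain them.

### 2.2 Unequal volumes

One might hope to treat all GMMs by adding a convex penalty that favors the finite representation of a density. This is impossible, even when the density is known exactly.

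**Theorem 2** *Let $J:\mathcal G_v\to\mathbb R$ be convex, and lower semicontinuous under weak convergence. Then there exist $G^0\in\mathcal G_v$ of form (1) and $G\in\mathcal G_v$, with $G\ne G^0$, such that $f_G=f_{G^0}$ and $J(G)\le J(G^0)$.*

## 3 Maximum likelihood estimation

The log-likelihood

$$\log\mathcal L_n(G)=\sum_{j=1}^n\log f_G(X_j)$$

is concave in $G$. It is bounded above on $\mathcal G_v$, since $\phi_\theta\le v^{-1/2}$ on $\Theta_v$. We call $G\in\mathcal G_v$ an *ML fit at floor $v$* if its log-likelihood is within $1$ of the supremum over $\mathcal G_v$.

### 3.1 Minorization–maximization algorithm

Our results also hold for an explicit approximation to the ML fit. Let $\vartheta_1,\dots,\vartheta_N$ be the points of $\Theta_v$ whose LRC parameters all lie in $n^{-1}\mathbb Z\cap[-n,n]$. Then $N\le(2n^2+1)^{d(d+3)/2}$. Write $G^{(m)}=\sum_lw_l^{(m)}\delta_{\vartheta_l}$, start from $w_l^{(0)}=1/N$, and apply the minorization–maximization (MM) update

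$$w_l^{(m+1)}=\frac{w_l^{(m)}}n\sum_{j=1}^n\frac{\phi_{\vartheta_l}(X_j)}{f_{G^{(m)}}(X_j)}.\tag{5}$$

This is the usual monotone update for mixing proportions. By (3), it needs no matrix operations. Its global convergence is classical (Cover 1984; Csiszár and Tusnády 1984), and we use it in the following form.

**Lemma 2** *The log-likelihood of $G^{(m)}$ is within $(n\log N)/m$ of the maximum over all probability measures on $\{\vartheta_1,\dots,\vartheta_N\}$.*

We call $G^{(n)}$ the *MM fit at floor $v$*. For fixed $d$, its cost is polynomial in $n$, with an exponent that does not involve $g$. The grid is chosen for ease of proof and is too large for practical use.

### 3.2 Choice of the floor

We select the largest floor that is compatible with the data, in the spirit of the moment estimator of a common variance in Lindsay (1989). For $n\ge3$, put

$$b_n=(\log n)^{2(d+1)^2},\qquad v_k=\frac{(1+1/n)^k}{\log n},\quad k=0,1,\dots,\lfloor n\log n\rfloor.$$

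Let $\hat G_k$ be either an ML fit or the MM fit at floor $v_k$. Let $\hat k$ be the largest index for which

$$\log\mathcal L_n(\hat G_k)\ge\log\mathcal L_n(\hat G_0)-2b_n.\tag{6}$$

Our estimators are $\hat G=\hat G_{\hat k}$ and $\hat v=v_{\hat k}$.

## 4 Statistical properties

Throughout this section, $d$ and $G^0$ are fixed and $n\to\infty$. Write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and $r_n=(b_n/n)^{1/2}$.

A volume floor admits arbitrarily thin components, so the usual smoothness bounds for Gaussian mixtures are unavailable. However, a thin component must also be long, and so it places most of its mass away from the data. This leads to the following uniform bound.

**Theorem 3** *Let $G^0$ be any measure of form (1). With probability tending to one, every $G\in\mathcal G_{(\log n)^{-2}}$ satisfies*

$$\log\mathcal L_n(G)-\log\mathcal L_n(G^0)\le-\frac n6h^2(f_G,f^0)+b_n.$$

Theorems 1 and 3 together yield our main statistical result.

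**Theorem 4** *Let $G^0$ be any measure of form (1). With probability tending to one,*

$$h^2(f_{\hat G},f^0)\le24\,r_n^2.$$

*If the components of $G^0$ have a common volume $v^0$, then there is a constant $C$, depending only on $G^0$, such that with probability tending to one,*

$$\zeta(\hat G,G^0)\le Cr_n\qquad\text{and}\qquad0\le\hat v-v^0\le Cr_n.$$

Apart from logarithms, the rate for $\zeta$ is the one that is optimal when $g$ is known. By (4), the fitted components lie within about $n^{-1/4}$ of the true ones, in truncated root mean square. Theorems 1 and 3 give the same conclusions for every $G\in\mathcal G_{v^0}$ whose likelihood is at least that of $G^0$. At this floor, therefore, the rate does not deteriorate as redundant components are added.

A finite GMM can be read from $\hat G$ by merging nearby components, much as in Guha et al. (2021). Let $\eta=1/\log n$. While some closed ball of radius $\eta$ carries remaining mass at least $\eta$, remove the mass in the concentric ball of radius $3\eta$, and record its total and its barycenter. Finally, normalize the recorded totals to obtain weights.

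**Corollary 2** *Suppose that the components of $G^0$ have a common volume. With probability tending to one, the merging procedure returns exactly $g$ components. After relabeling, their weights, means, and covariance matrices have errors $O_P(r_n\log^2n)$.*

By continuity, the resulting posterior probabilities of component membership are also consistent.

## 5 Conclusions

A floor on conditional variances, introduced as a numerical safeguard, leads to a constraint under which covariance matrices are identifiable without fixing the number of components. For equal-volume GMMs, a one-parameter family of convex likelihood problems recovers the whole model at nearly the parametric rate, however much the components overlap. Theorem 2 shows that a convex penalty cannot extend this conclusion to all GMMs.

Our results are asymptotic for a fixed $G^0$. The constant in Theorem 1 comes from a compactness argument, and we have not optimized the power of the logarithm in $b_n$. Explicit constants, and a calibration of (6) for moderate samples, remain to be found.

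## Appendix

The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

### Proof of Theorem 1

We argue by normalizing a sequence of counterexamples, as in Chen (1995) and Nguyen (2013). Since the number of components is unbounded, the limit is a functional of the type described below. We show that it vanishes by combining Lemma 1 with the ordering of components by their tails that was used by Teicher (1963).

*Positive functionals.* Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $|\cdot|\le1/2$ and to $0$ on $|\cdot|\ge1$. Put $\chi_{i,r}(\theta)=\chi((\theta-\theta_i)/r)$. Fix $\rho>0$ such that the closed balls of radius $\rho$ about the $\theta_i$ are disjoint and lie in $\Omega$. Write $\chi_i=\chi_{i,\rho}$ and $\bar\chi=\sum_{i=1}^g\chi_i$.

For $S\subseteq\{\theta_1,\dots,\theta_g\}$, call a linear functional $\Lambda$ on $C_c^2(\Omega)$ *$S$-positive* if it is bounded for $\|\cdot\|_{C^2}$ and

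$$\Lambda\varphi\ge0\quad\text{whenever }\varphi\ge0\text{ on }\Theta_v\text{ and }\varphi=0\text{ on }S.\tag{7}$$

By the Riesz representation theorem, the restriction of $\Lambda$ to $\Omega\setminus S$ is a nonnegative Radon measure $\nu$. It is carried by $\Theta_v\setminus S$, because (7) applies to both $\varphi$ and $-\varphi$ when $\varphi$ vanishes on $\Theta_v$. Extend $\Lambda$ by

$$\Lambda\varphi=\Lambda(\bar\chi\varphi)+\int(1-\bar\chi)\varphi\,d\nu\tag{8}$$

to all $\varphi\in C^2(\Omega)$ for which the integral converges absolutely. The extension satisfies (7), and it equals $\int\varphi\,d\nu$ when $\varphi$ vanishes near $S$. If $\varphi$ is as in (7), then $\Lambda\varphi\ge\Lambda[(1-\sum_{\theta_i\in S}\chi_{i,r})\varphi]$ for $r\le\rho$. Letting $r\to0$ and using Fatou's lemma gives

$$\int\varphi\,d\nu\le\Lambda\varphi.\tag{9}$$

**Lemma 3** *Let $\Lambda$ be $S$-positive. Suppose that, for every $u\in\mathbb R^d$, the function $\theta\mapsto e^{q_\theta(u)}$ lies in the domain of (8) and is annihilated by $\Lambda$. Then $\Lambda=0$.*

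*Proof* We use induction on the size of $S$. If $S$ is empty, then $\Lambda=\nu$, and $u=0$ shows that $\nu$ has mass zero. Otherwise, it suffices to show that $\Lambda$ is $S'$-positive for a proper subset $S'$ of $S$, since the extension (8) is unaffected.

*Step 1: a dominant component.* Choose $w_0$ such that $w_0^T(\Sigma_i-\Sigma_j)w_0\ne0$ whenever $\Sigma_i\ne\Sigma_j$, and $(\mu_i-\mu_j)^Tw_0\ne0$ whenever $\mu_i\ne\mu_j$. Relabel so that $\theta_1$ maximizes $(w_0^T\Sigma_iw_0,\ \mu_i^Tw_0)$ lexicographically over $S$. Put $S'=S\setminus\{\theta_1\}$ and $y_\theta=q_\theta-q_{\theta_1}$. There is a bounded open neighborhood $W$ of $w_0$ such that, for all large $t$,

$$y_{\theta_i}(tw)\le-ct\qquad(w\in W,\ \theta_i\in S').\tag{10}$$

Indeed, the quadratic part of $y_{\theta_i}$ is negative near $w_0$ if $\Sigma_i\ne\Sigma_1$. If $\Sigma_i=\Sigma_1$, then $y_{\theta_i}$ is linear and negative near $w_0$.

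*Step 2: a nonnegative test function.* Fix $w\in W$. Let $Z$ be uniform on the grid $\varepsilon\Sigma_1^{-1/2}\{-1,0,1\}^d$, where $\varepsilon>0$ is so small that $w+Z$ always lies in $W$. Define

$$e_t(\theta)=e^{y_\theta(tw)},\qquad H_t(\theta)=\mathbb E\,e^{y_\theta(t(w+Z))}-e_t(\theta),\qquad N_t(\theta)=t|\mu-\mu_1|+t^2|\Sigma-\Sigma_1|.$$

Both $e_t$ and $H_t$ are finite linear combinations of functions $e^{q_\theta(u)}$, so $\Lambda e_t=\Lambda H_t=0$. Also, $H_t(\theta_1)=0$.

Let $Y=y_\theta(t(w+Z))-y_\theta(tw)$. For $\theta\in\Theta_v$, Lemma 1 gives

$$\mathbb EY=\tfrac13t^2\varepsilon^2\operatorname{tr}[\Sigma_1^{-1}(\Sigma-\Sigma_1)]\ge0.$$

A quadratic polynomial that is constant on the grid is constant everywhere. Hence the maximum of $|Y|$ over the grid is a norm, not depending on $t$, of the pair $(t(\mu-\mu_1),\,t^2(\Sigma-\Sigma_1))$. It is therefore at least $cN_t$. Since $e^s-1-s\ge\min(1,s^2)/3$, we obtain

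$$H_t\ge e_t\,\mathbb E(e^Y-1-Y)\ge c\,e_t\min(1,N_t^2)\quad\text{on }\Theta_v.\tag{11}$$

Furthermore, $|y_\theta(tw)|\le CN_t$, and so

$$c\le e_t\le C\quad\text{where }N_t\le2.\tag{12}$$

Put $\kappa_t=\sum_{\theta_i\in S'}\chi_{i,t^{-2}}$. On its support, (10) gives $y_\theta(tw')\le-ct+C$ for all $w'\in W$. Each differentiation of $\kappa_te_t$ or $\kappa_tH_t$ with respect to $\theta$ contributes a factor $O(t^2)$, so both have $C^2$ norm $O(t^4e^{-ct})$. It follows that

$$\Lambda[(1-\kappa_t)e_t]=O(t^4e^{-ct}),\qquad\Lambda[(1-\kappa_t)H_t]=O(t^4e^{-ct}).\tag{13}$$

For large $t$, the function $(1-\kappa_t)H_t$ is nonnegative on $\Theta_v$ and vanishes on $S$.

*Step 3: the form of $\Lambda$ near $\theta_1$.* Let $r=t^{-2}$, with $t$ large. On the support of $\chi_{1,r}$ we have $\kappa_t=0$ and $|\theta-\theta_1|\le N_t\le2$. By (11) and (12),

$$\chi_{1,r}|\theta-\theta_1|^2\le C(1-\kappa_t)H_t\quad\text{on }\Theta_v.$$

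Thus (7) and (13) imply

$$0\le\Lambda(\chi_{1,r}|\theta-\theta_1|^2)=O(r^3)\qquad(r\to0).\tag{14}$$

By (9), the shell $r/4<|\theta-\theta_1|\le r/2$ has $\nu$-measure $O(r)$. Summing over dyadic $r$ shows that $\nu$ is finite near $\theta_1$.

If $\varphi(\theta_1)=0$ and $\nabla\varphi(\theta_1)=0$, then $|\varphi|\le C|\theta-\theta_1|^2$ near $\theta_1$. By (7) and (14), $\Lambda(\chi_{1,r}\varphi)\to0$. If $\varphi$ also lies in the domain of (8) and vanishes near $S'$, we conclude that $\Lambda\varphi=\int\varphi\,d\nu$. By linearity, there are a scalar $a$, a vector $b$, and a symmetric matrix $A$ such that

$$\Lambda\varphi=\int\varphi\,d\nu+a\varphi(\theta_1)+b^T\nabla_\mu\varphi(\theta_1)+\operatorname{tr}[A\nabla_\Sigma\varphi(\theta_1)]\tag{15}$$

for all $\varphi$ in the domain of (8) that vanish near $S'$. These coefficients are determined by $\Lambda$, and so do not depend on $w$.

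*Step 4: the coefficients vanish.* Take $\varphi=(1-\kappa_t)e_t$ in (15). The left side tends to zero by (13). By (11), (12), and (9),

$$0\le\int(1-\kappa_t)e_t\,d\nu\le C\nu\{N_t<1\}+C\Lambda[(1-\kappa_t)H_t].$$

This also tends to zero, because the sets $\{N_t<1\}$ decrease to $\{\theta_1\}$, and $\nu$ is finite near $\theta_1$ and has no mass there. Therefore

$$a+t\,b^Tw+\tfrac12t^2\,w^TAw\to0\qquad(t\to\infty).$$

As $w\in W$ was arbitrary, $a$, $b$, and $A$ are all zero.

Finally, suppose that $\varphi\in C_c^2(\Omega)$ is nonnegative on $\Theta_v$ and vanishes on $S'$. By (15) and (7),

$$\Lambda\varphi=\int\chi_1\varphi\,d\nu+\Lambda[(1-\chi_1)\varphi]\ge0.$$

Thus $\Lambda$ is $S'$-positive. ∎

*Completion of the proof.* Let $\varphi_1,\dots,\varphi_K$ list the functions $\chi_i$, the functions $\chi_i|\theta-\theta_i|^2$, and the orthonormal coordinates of $\chi_i(\theta-\theta_i)$, for $i=1,\dots,g$. Put

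$$D(G)=\sum_{k=1}^K\Big|\int\varphi_k\,d(G-G^0)\Big|.$$

If $\|\varphi\|_{C^2}\le1$, then Taylor's theorem gives

$$\Big|\varphi-\sum_i\chi_i\,[\varphi(\theta_i)+\nabla\varphi(\theta_i)\cdot(\theta-\theta_i)]\Big|\le1-\bar\chi+\sum_i\chi_i|\theta-\theta_i|^2.$$

The right side vanishes at each $\theta_i$, and its $G$-integral is at most $D(G)$. Hence $\zeta(G,G^0)\le2D(G)$.

Suppose that the theorem is false. Then there are $G_m\in\mathcal G_v$ with $\|f_{G_m}-f^0\|_1<D(G_m)/m$. The functionals $\Lambda_m=(G_m-G^0)/D(G_m)$ have norm at most $2$ on the separable space $C_c^2(\Omega)$. Along a subsequence, they converge pointwise to a functional $\Lambda$. This limit is $\{\theta_1,\dots,\theta_g\}$-positive, and

$$\sum_k|\Lambda\varphi_k|=1.\tag{16}$$

The measures $(1-\bar\chi)G_m/D(G_m)$ have mass at most one and converge vaguely to $(1-\bar\chi)\nu$.

For continuous, compactly supported $\psi$ on $\mathbb R^d$, put $\Psi(\theta)=\int\psi\phi_\theta$. This function is smooth and bounded, and it tends to zero as $|\theta|\to\infty$. Because of the floor, bounded subsets of $\Theta_v$ are relatively compact in $\Omega$. Vague convergence therefore applies to $\Psi$, and

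$$\Lambda\Psi=\lim_m\Lambda_m\Psi=\lim_m\frac{\int\psi\,(f_{G_m}-f^0)}{D(G_m)}=0.$$

Now let nonnegative $\psi$ increase to $e^{u^Tx}$. Then $\bar\chi\Psi\to\bar\chi e^{q_\theta(u)}$ in $C^2$ by dominated convergence, and monotone convergence applies to the integral in (8). Hence $e^{q_\theta(u)}$ lies in the domain of $\Lambda$ and is annihilated by it. Lemma 3 gives $\Lambda=0$, which contradicts (16). ∎

### Proof of Theorem 2

By rescaling, assume that $v=1$. Let $\gamma_s$ be the $N(0,sI)$ density. Write $[P,s]$ for the mixing measure under which $\mu$ has law $P$ and $\Sigma=sI$, and put $\Delta_s=[\delta_0,s]$.

Let $P_m$ be the law of $m^{-1/2}$ times a sum of $m$ independent uniform vectors in $\{-1,1\}^d$. By the central limit theorem, $P_m*\gamma_1\to\gamma_2$ locally uniformly. We have $\gamma_1(x-y)\le e^{|u|^2/2-u^T(x-y)}$ and $\int e^{u^Ty}dP_m(y)\le e^{|u|^2/2}$. Taking $u=x/2$ gives $(P_m*\gamma_1)(x)\le e^{-|x|^2/4}$. Consequently,

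$$\psi_m=\frac{P_m*\gamma_1-\gamma_2}{\gamma_3}\quad\text{satisfies}\quad\varepsilon_m:=\|\psi_m\|_\infty^{1/2}\to0.$$

For large $m$, the function $Q_m=(1+\psi_m/\varepsilon_m)\gamma_3$ is a probability density. Define

$$G^*=\tfrac12\Delta_3+\tfrac12\Delta_4,\qquad G_m=\tfrac12[P_m,2]+\tfrac12\Delta_4,$$

$$G_m'=(1-\varepsilon_m)G^*+\varepsilon_m\big(\tfrac12\Delta_3+\tfrac12[Q_m,1]\big).$$

The mixture density of $[Q_m,1]$ is $\gamma_4+(P_m*\gamma_2-\gamma_3)/\varepsilon_m$. Thus $G_m'$ has the same density as the finitely supported measure $G_m$.

The map $\psi\mapsto J(\frac12\Delta_3+\frac12[(1+\psi)\gamma_3,1])$ is finite, convex, and lower semicontinuous on the closed unit ball of the Banach space of bounded continuous $\psi$ with $\int\psi\gamma_3=0$. Such a function is continuous on the interior of its domain, by the Baire category theorem. Since $\|\psi_m/\varepsilon_m\|_\infty\to0$, convexity yields $\limsup_mJ(G_m')\le J(G^*)$.

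If $J(G_m')\le J(G_m)$ for some large $m$, we are done. Otherwise, note that $G_m$ converges weakly to $G_\infty=\frac12[\gamma_1,2]+\frac12\Delta_4$, so that lower semicontinuity gives $J(G_\infty)\le J(G^*)$. The measures $G_\infty$ and $G^*$ are distinct and have the same density, and $G^*$ is of form (1). ∎

### Proof of Lemma 2

Let $w^*$ be optimal weights, with mixing measure $G^*$. Optimality gives $n^{-1}\sum_j\phi_{\vartheta_l}(X_j)/f_{G^*}(X_j)=1$ whenever $w_l^*>0$. By (5) and Jensen's inequality,

$$\sum_lw_l^*\log\frac{w_l^{(m+1)}}{w_l^{(m)}}\ge\sum_l\frac{w_l^*}n\sum_j\frac{\phi_{\vartheta_l}(X_j)}{f_{G^*}(X_j)}\log\frac{f_{G^*}(X_j)}{f_{G^{(m)}}(X_j)}=\frac1n\log\frac{\mathcal L_n(G^*)}{\mathcal L_n(G^{(m)})}.$$

Summed over the first $m$ iterations, the left side is at most $\log N$. The right side is nonincreasing in $m$, by the monotonicity of (5). ∎

### Proof of Theorem 3

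We use polynomial approximation, as in Ghosal and van der Vaart (2001), and a likelihood ratio bound of the kind in Wong and Shen (1995). Thin components are first replaced by smooth majorants.

Take $n$ large. Put $L=\log n$ and $s=L^{-(d+1)}$, and let $B=\{x:|x|\le L\}$. With probability tending to one, $B$ contains the sample. Every $\theta\in\Theta_{L^{-2}}$ has $\phi_\theta\le L$.

Call $\theta$ *thin* if $\Sigma$ has an eigenvalue below $s^2$. In that case, choose a corresponding unit eigenvector $e$ measurably, and put

$$k_\theta(x)=L\exp[-(e^T(x-\mu))^2/(2s^2)].$$

Otherwise, put $k_\theta=\phi_\theta$. In both cases $k_\theta\ge\phi_\theta$. For thin $\theta$,

$$\int_Bk_\theta\le L\sqrt{2\pi}\,s\,(2L)^{d-1}\le\tfrac12.$$

Hence, for every $\theta\in\Theta_{L^{-2}}$,

$$\|k_\theta1_B-\phi_\theta\|_1\le3\Big(1-\int_Bk_\theta\Big).\tag{17}$$

Each $k_\theta$ has the form $\alpha e^{-Q}$, where $\alpha\le L$, and $Q$ is a nonnegative quadratic whose square root is Lipschitz with constant $1/(\sqrt2s)$. If $Q>4L$ throughout $B$, then $k_\theta\le n^{-2}$ on $B$. Otherwise $Q\le M:=3L^{2d+4}$ on $B$. On $[0,M]$, the first $m=\lceil e^2M\rceil$ terms of the series for $e^{-z}$ have error at most $M^m/m!\le e^{-m}$.

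Thus $k_\theta$ is within $n^{-2}$, uniformly on $B$, of a polynomial of degree at most $2m$. By integration, the same holds for $k_G=\int k_\theta\,dG$. These polynomials form a space of dimension $O(L^{2d^2+4d})$, and $0\le k_G\le L$. Take an $n^{-2}$-net of the ball of radius $L+1$ in this space, and add $2n^{-2}$ to each member. We obtain a deterministic set $\mathcal U$ with

$$\log|\mathcal U|=O(L^{2d^2+4d+1})=o(b_n),$$

such that each $G$ has some $p\in\mathcal U$ satisfying $k_G\le p\le k_G+4n^{-2}$ on $B$. Discard unused members of $\mathcal U$, and set the others to zero outside $B$.

Apply Markov's inequality to $\prod_j[p(X_j)/f^0(X_j)]^{1/2}$. Except with probability $|\mathcal U|e^{-b_n/4}\to0$, every $p\in\mathcal U$ satisfies

$$\sum_j\log\frac{p(X_j)}{f^0(X_j)}\le2n\log\int\sqrt{pf^0}+\frac{b_n}2\le-n\Big[h^2(p,f^0)+1-\int p\Big]+\frac{b_n}2.\tag{18}$$

Given $G$, take its associated $p$, and put $\delta=1-\int_Bk_G$. By (17), we have $h^2(p,f_G)\le\|p-f_G\|_1\le3\delta+1/n$. Also, $1-\int p\ge\delta-1/n$. Therefore

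$$h^2(f_G,f^0)\le2h^2(p,f^0)+6\delta+\frac2n\le6\Big[h^2(p,f^0)+1-\int p\Big]+\frac8n.$$

Since $f_G\le p$ on $B$, substitution into (18) proves the theorem. ∎

### Proof of Theorem 4

Let $v^0=\min_i\det\Sigma_i$. Work on the event that Theorem 3 holds and $\max_j|X_j|\le\log n$. Let $k^*$ be the first index with $v_{k^*}\ge v^0$. For large $n$, it exists and $v_{k^*}\le(1+1/n)v^0$.

Construct $G'$ from $G^0$ as follows. Multiply each conditional variance by $1+1/n$ and round it up to $n^{-1}\mathbb Z$. Round each regression coefficient to the same lattice. For large $n$, the measure $G'$ is carried by the grid of Sect. 3.1 at every floor $v_k$ with $k\le k^*$.

Each LRC parameter has moved by $O(1/n)$. By (3), each component log-density has changed by $O(n^{-1}\log^2n)$ at each observation. Hence $\log\mathcal L_n(G')\ge\log\mathcal L_n(G^0)-O(\log^2n)$. The definition of an ML fit, or Lemma 2 for the MM fit, now gives

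$$\log\mathcal L_n(\hat G_k)\ge\log\mathcal L_n(G^0)-b_n\qquad(k\le k^*).\tag{19}$$

By Theorem 3, $\log\mathcal L_n(\hat G_0)\le\log\mathcal L_n(G^0)+b_n$. Thus $k^*$ satisfies (6), so that $\hat v\ge v^0$ and $\hat G\in\mathcal G_{v^0}$. By (6) and (19), $\log\mathcal L_n(\hat G)\ge\log\mathcal L_n(G^0)-3b_n$. A second application of Theorem 3 gives $h^2(f_{\hat G},f^0)\le24b_n/n$.

If all volumes equal $v^0$, then Theorem 1 and the inequality $\|f-f'\|_1\le2h(f,f')$ give $\zeta(\hat G,G^0)\le Cr_n$. Testing against $\chi_1\cdot(\det\Sigma-v^0)$ gives $(\hat v-v^0)\int\chi_1\,d\hat G\le Cr_n$. Finally, $\int\chi_1\,d\hat G=\pi_1+O(r_n)$. ∎

### Proof of Corollary 2

Work on the event $\zeta(\hat G,G^0)\le Cr_n$, with $n$ large. Let $B_i$ be the closed ball of radius $\eta$ about $\theta_i$. By (4), the mass outside $\bigcup_iB_i$ is $O(r_n/\eta^2)=o(\eta)$. Testing against $\chi_i$ then gives $\hat G(B_i)=\pi_i+o(1)$.

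Every selected ball must meet some $B_i$ that has not yet been removed. The concentric ball $R_i$ of radius $3\eta$ contains $B_i$ and lies within distance $5\eta$ of $\theta_i$. The procedure continues while any $B_i$ remains, so it stops after exactly $g$ rounds, and the $R_i$ are disjoint.

The function $1_{R_i}-\chi_i$ is bounded, is supported within distance $\rho$ of $\theta_i$, and vanishes on $\bigcup_jB_j$. Testing against $\chi_i$ and $\chi_i(\theta-\theta_i)$ therefore gives

$$\hat G(R_i)=\pi_i+O(r_n/\eta^2),\qquad\int_{R_i}(\theta-\theta_i)\,d\hat G=O(r_n/\eta^2).$$

The stated errors follow on dividing by the masses. ∎
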